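# Ideal partitions for regional Metropolis samplers: minimum cuts and on-line learning

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* adaptive sampler; asymptotic variance; Markov chain Monte Carlo; minimum cut; regional adaptation

*MSC 2020:* Primary 65C40; secondary 60J22, 90C27

**Abstract:** Regional samplers use different proposals in different parts of the sample space, and usually place their frontiers by heuristic rules. We study the partition that maximizes the average quadratic variation (AQV) among all measurable partitions, for given symmetric proposals with finite mean squared jump. It exists for every target, and with two regions it is a minimum cut. Assuming comparable proposals and simultaneous uniform ergodicity, we construct a two-region adaptive sampler whose AQV converges almost surely to the global optimum on a bounded space, using one target evaluation per iteration. Under the same two assumptions, a variant handles any finite list of proposals. For a given bounded function, it satisfies a central limit theorem whose variance is the infimum over all partitions and all mixture weights. For two symmetric random walk proposals, membership in a nearly ideal random region can also be decided with a number of target evaluations that does not depend on the dimension. Finally, we exhibit a polynomial target on the disc for which the frontier of the OPRA sampler almost surely fails to converge.

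## 1. INTRODUCTION

The efficiency of a Metropolis-Hastings (MH) sampler depends on how well its proposal fits the target density $\pi$. Adaptive algorithms, such as that of Haario et al. [2001], learn the proposal during the run. When the shape of $\pi$ changes across the state space $\mathcal S$, no single proposal fits everywhere. The RAPT sampler of Craiu et al. [2009] therefore divides $\mathcal S$ into regions, each with its own mixture of proposals.

The regions must then be chosen. RAPTOR (Bai et al. [2011]) reads them from a fitted Gaussian mixture. OPRA (Grenon-Godbout and Bédard [2021]) separates the regional sample means by a hyperplane, positioned with Mahalanobis distances. The authors of OPRA introduce the notion of an *ideal partition*, one that makes the sampler as efficient as possible, and offer their hyperplane as an approximation to it. Their simulations suggest that the hyperplane settles quickly. They do not establish that an ideal partition exists or that any algorithm can reach one.

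In this paper we address these questions for a given list of proposals. We use two measures of efficiency: the overall average quadratic variation (AQV) and the asymptotic variance.

1. For symmetric proposals with finite mean squared jump, an AQV-ideal partition exists for every target and every number of regions. With two regions it is a minimum cut, and it solves a concave maximization problem (Theorem 1).
2. For two such random walk proposals, a nearly ideal random region is given by a local formula. The number of target evaluations it needs depends only on the accuracy (Theorem 2).
3. Our main result, Theorem 3, shows that the global optimum can be learned on-line. It assumes comparable proposals, simultaneous uniform ergodicity and a bounded criterion. These conditions hold for Gaussian proposals and a continuous positive target on a compact set. With two symmetric proposals, the sampler attains the ideal AQV. With any number of proposals, a variant attains the smallest asymptotic variance available to regional samplers built from them.
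4. OPRA's rule can have no equilibrium, even for a nearly uniform target on the disc. Its frontier then almost surely fails to converge (Theorem 4).

## 2. OPTIMAL TUNING IN THE LITERATURE

Andrieu and Robert [2001] propose optimizing efficiency criteria by stochastic approximation, and Pasarica and Gelman [2010] tune the squared jump distance. Wang et al. [2024] learn state-dependent proposals by reinforcement learning. To our knowledge, none of these methods is guaranteed to reach the best partition.

Convexity has been exploited for transition probabilities on a known finite graph (Boyd et al. [2004]) and for the scan probabilities of Gibbs samplers (Chimisov et al. [2018]). Recent work selects partitions for block-averaging kernels (Lim and Choi [2026]; Choi and Wang [2026]) and for separately run constrained chains (Park [2026]). Those samplers differ from the regional MH kernels considered here.

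Several of our tools are classical. Minimum cuts and their exact relaxations come from Lovász [1983], Greig et al. [1989] and Chan et al. [2006]. Hazan and Kale [2012] combine on-line gradient steps with a random threshold. Kernel updates appear in Kivinen et al. [2004], gradient methods with dependent data in Duchi et al. [2012], and local flow algorithms in Csóka [2010]. The concavity of an MH kernel in its proposal is due to Tierney [1998]. We treat the adaptation through the Poisson equation, following Andrieu and Moulines [2006] and Laitinen and Vihola [2024]. What connects the cut methods to regional sampling is a sign property of the Hastings correction, given in Lemma 1.

## 3. FRAMEWORK

Let $\pi$ be a density that is positive on $\mathcal S\subseteq\mathbb R^d$ and zero elsewhere. Let $q_1,\ldots,q_K$ be proposal densities. Given a measurable partition $\mathcal S_1,\ldots,\mathcal S_K$, in which empty regions are allowed, the regional sampler proposes from $q_i(x,\cdot)$ when $x\in\mathcal S_i$ and applies the MH rule. In stationarity, moves from $x\in\mathcal S_i$ to $y\in\mathcal S_j$ have density
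$$w_{ij}(x,y)=\min\{\pi(x)q_i(x,y),\ \pi(y)q_j(y,x)\}.$$

Fix a symmetric reward $c(x,y)\ge0$ with $c(x,x)=0$ and $\iint c(x,y)\pi(x)q_i(x,y)\,dx\,dy<\infty$ for all $i$. The mean reward per iteration is
$$F(\mathcal S_1,\ldots,\mathcal S_K)=\sum_{i,j}\int_{\mathcal S_i}\int_{\mathcal S_j}c\,w_{ij}\,dy\,dx .$$
Taking $c(x,y)=(x-y)^TD^{-1}(x-y)/d$, with $D$ the diagonal matrix of target variances, gives the stationary value of the AQV in equation (1) of Grenon-Godbout and Bédard [2021].

We call a partition *ideal* if it maximizes $F$, and write $F^*$ for the supremum. Those authors define their own ideal through the spectral gap and the smallest regional AQV. We do not treat these two criteria.

A proposal is *symmetric* if $q_i(x,y)=q_i(y,x)$. The Gaussian mixture that RAPT uses within a region is symmetric.

**Lemma 1.** *For symmetric proposals, $J_{ij}:=w_{ii}+w_{jj}-w_{ij}-w_{ji}$ satisfies*
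$$J_{ij}=\max\{\pi_-q_+-\pi_+q_-,\ 0\}\ \ge 0,$$
*where $\pi_-\le\pi_+$ are the values $\pi(x),\pi(y)$, and $q_-\le q_+$ are the values $q_i(x,y),q_j(x,y)$.*

*Proof.* We have $w_{ii}+w_{jj}=\pi_-(q_-+q_+)$. One cross term equals $\pi_-q_-$, and the other equals $\min\{\pi_-q_+,\pi_+q_-\}$. ∎

For $K=2$ and symmetric proposals, write $J=J_{12}$ and define
$$\ell_{xy}(a,b)=w_{22}+a(w_{12}-w_{22})+b(w_{21}-w_{22})+J\min\{a,b\}. \tag{1}$$
By Lemma 1, this function is concave on $\mathbb R^2$. At the four corners of the unit square it takes the values $w_{ij}$. For $u:\mathcal S\to[0,1]$, put
$$F(u)=\iint c(x,y)\,\ell_{xy}(u(x),u(y))\,dx\,dy .$$
Then $F(A):=F(\mathbb 1_A)$ is the value of the partition $(A,\mathcal S\setminus A)$.

**Theorem 1.** *Suppose that the proposals are symmetric.*

*(a) An ideal partition exists for every $K$.*

*(b) For $K=2$, the functional $F$ is concave, and*
$$F(u)=\int_0^1F(\{u>s\})\,ds=F(0)+\int hu\,dx-\frac12\iint cJ\,|u(x)-u(y)|\,dx\,dy, \tag{2}$$
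*where $h(x)=\int c\,(w_{11}-w_{22}+w_{12}-w_{21})\,dy$. Hence $\max_uF(u)=F^*$, and almost every level set of a maximizer is ideal. Moreover,*
$$F(A\cup B)+F(A\cap B)\ge F(A)+F(B). \tag{3}$$

Equation (2) is a minimum cut problem. A region collects the gain $h$ and pays the capacity $cJ$ for each pair of points that it separates.

*Proof.* (a) For measurable $\theta$ with values in the probability simplex, let
$$\Psi(\theta)=\sum_{i,j}\iint c\,w_{ij}\,\theta_i(x)\theta_j(y)\,dx\,dy .$$
These functions $\theta$ form a weak-$*$ compact subset of $L^\infty$. Each $cw_{ij}$ is an $L^1$ limit of finite sums of product functions, so $\Psi$ is weak-$*$ continuous on this set. Let $\theta$ be a maximizer.

Fix $i\ne j$. Put $m=\theta_i+\theta_j$ and $u=\theta_i/m$, with $u=0$ where $m=0$. For $s\in(0,1)$, define $\theta^s$ by replacing $(\theta_i,\theta_j)$ with $(m\mathbb 1_{u>s},\,m\mathbb 1_{u\le s})$. Terms that are linear in these two coordinates are unchanged after averaging over $s$. Therefore
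$$\int_0^1\Psi(\theta^s)\,ds-\Psi(\theta)=\iint cJ_{ij}\,m(x)m(y)\big[\min\{u(x),u(y)\}-u(x)u(y)\big]dx\,dy\ \ge0 .$$
Thus some $\theta^s$ is also a maximizer. It satisfies $\theta_i^s\theta_j^s=0$, and every coordinate that was zero remains zero. After treating each pair once, we obtain a maximizer that is a partition.

(b) Concavity follows from (1). The first equality in (2) follows from $\min\{a,b\}=\int_0^1\mathbb 1_{a>s}\mathbb 1_{b>s}\,ds$. The second follows from $2\min\{a,b\}=a+b-|a-b|$ and $w_{ij}(x,y)=w_{ji}(y,x)$. Finally, $A\mapsto\mathbb 1_A(x)\mathbb 1_A(y)$ satisfies (3), its coefficient $J$ is nonnegative, and the other terms of (1) satisfy (3) with equality. ∎

## 4. ON-LINE LEARNING OF THE PARTITION

We begin with two symmetric proposals. Given $u:\mathcal S\to\mathcal C=[0,1]$, let $P_u$ be the kernel that draws $s$ uniformly on $(0,1)$ and makes one regional move with $\mathcal S_1=\{u>s\}$. It is $\pi$-reversible, its stationary moves have density $\ell_{xy}(u(x),u(y))$, and its mean reward is $F(u)$.

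The on-line results use two assumptions.

- **(A1)** There is $\rho>0$ such that $q_i(x,y)\ge\rho\,q_j(x,y)$ for all $i,j$ and all $x,y\in\mathcal S$.
- **(A2)** There is an integer $\tau$ such that $\|P_u^\tau(x,\cdot)-\pi\|_{TV}\le1/4$ for all $x$ and $u$.

Both hold when $\mathcal S$ is compact, $\pi$ is continuous and positive, and the proposals are Gaussian mixtures. All the densities involved are then bounded above and below.

Write $[a]$ for the projection of $a$ onto $\mathcal C$, and set
$$\bar w(x,y)=\min\Big\{\pi(x)\max_iq_i(x,y),\ \pi(y)\max_iq_i(y,x)\Big\},\qquad L=\sqrt K\,\bar w/\rho .$$
The slopes of (1) are differences of two of the $w_{ij}$, so $\ell_{xy}$ is $L$-Lipschitz in each argument. Define
$$G_{xy}(a,b)=\frac{\ell_{xy}(a,b)-L(x,y)\big(|a-[a]|+|b-[b]|\big)}{\pi(x)} .$$
The following properties are immediate.

- **(G1)** $G_{xy}$ is concave and $G_{xy}(a,b)\le G_{xy}([a],[b])$. On $\mathcal C^2$ it equals $\ell_{xy}/\pi(x)$.
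- **(G2)** $G_{xy}$ is $2L/\pi(x)$-Lipschitz in each argument. The function $L$ is symmetric, and $L(x,y)\le\sqrt K\rho^{-2}\pi(x)q_i(x,y)$ for every $i$.

### 4.1. Implementation

Choose a continuous positive definite kernel $\mathcal K$ with $\mathcal K(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, so that $\|v\|_\infty\le\|v\|$. Put $\eta_t=t^{-1/2}$ and $\Gamma_t=\sum_{s\le t}\eta_s$.

Start from any $X_1\in\mathcal S$ and $v_1=0$. No initial partition is needed. At time $t$:

1. Set $u_t=\Gamma_t^{-1}\sum_{s\le t}\eta_s[v_s]$.
2. Draw $X_{t+1}$ from $P_{u_t}(X_t,\cdot)$. Let $Y$ be the candidate, whether or not it is accepted. Let $q$ be the value at $Y$ of the proposal density that generated it.
3. If $Y\notin\mathcal S$, set $\xi_t=0$. Otherwise put $\hat c_t=c(X_t,Y)$, take a supergradient $(\alpha,\beta)$ of $G_{X_tY}$ at $(v_t(X_t),v_t(Y))$, and set
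$$\xi_t=\frac{\hat c_t}{q}\big\{\alpha\,\mathcal K(X_t,\cdot)+\beta\,\mathcal K(Y,\cdot)\big\}.$$
4. Set $v_{t+1}=v_t+\eta_t\xi_t$.

The update involves $\pi$ only through the ratio $\pi(Y)/\pi(X_t)$, which Step 2 has already computed.

### 4.2. Generalization to $K>2$ and to the asymptotic variance

With three proposals, finding an ideal partition is NP-hard already on finite spaces. To see this, take a graph whose edges have three colours, with $\pi$ uniform and $c=1$ off the diagonal. Let $q_i$ give the same small probability to each edge of colour $i$, and put the remaining mass on the diagonal. Then $F$ is proportional to the number of edges whose endpoints both receive the colour of the edge. Maximizing this number is NP-hard (Angel et al. [2016]).

The mixture weights of RAPT avoid this obstacle. Let $\mathcal C$ now be the probability simplex in $\mathbb R^K$. For $u:\mathcal S\to\mathcal C$, let $P_u$ be the MH kernel with proposal density $\sum_iu_i(x)q_i(x,y)$. Symmetry is no longer required. This *mixture family* contains every regional sampler built from $q_1,\ldots,q_K$, with any number of regions and any weights. We call the earlier family the *threshold family*.

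For mixtures, we replace (1) by the concave function
$$\ell_{xy}(a,b)=\min\Big\{\sum_ia_i\,\pi(x)q_i(x,y),\ \sum_ib_i\,\pi(y)q_i(y,x)\Big\},$$
with each of the $2K$ coefficients truncated at $\bar w/\rho$. The truncation makes $\ell_{xy}$ $L$-Lipschitz in each argument, and it changes nothing on $\mathcal C^2$. Indeed, if a coefficient in one sum is truncated, then by (A1) all coefficients in that sum are at least $\bar w$, while all those in the other sum are at most $\bar w$.

Properties (G1) and (G2) therefore still hold. The algorithm is unchanged, with $\mathcal H$ now consisting of $\mathbb R^K$-valued functions.

Next fix a function $f$ with $|f|\le1$, and let $\sigma^2(u)$ be its asymptotic variance under $P_u$. Put
$$R_u=\sum_{n\ge0}(P_u^n-\pi),\qquad g_u=R_uf,\qquad \bar f=f-\pi(f).$$
By reversibility,
$$\sigma^2(u)+\pi(\bar f^2)=\max_{g\in L^2(\pi)}\Big\{4\pi(\bar fg)-\iint(g(x)-g(y))^2\,\ell_{xy}(u(x),u(y))\,dx\,dy\Big\}, \tag{4}$$
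with the maximum attained at $g_u$. In particular, $\sigma^2$ is convex in $u$.

To minimize it, we change only $\hat c_t$. Let $n_t=\lceil t^{1/32}\rceil$. With probability $1-n_t^{-2}$, set $\hat c_t=0$. Otherwise run four independent chains with kernel $P_{[v_t]}$: chains $Z,Z'$ started at $X_t$, and chains $W,W'$ started at $Y$. Then set
$$\hat c_t=n_t^2\sum_{0\le j<n_t}\{f(Z_j)-f(W_j)\}\sum_{0\le j<n_t}\{f(Z'_j)-f(W'_j)\}. \tag{5}$$

### 4.3. Computational complexity

The AQV version uses one target evaluation per iteration. For the variance version, the number of extra evaluations at time $t$ has mean at most $4/n_t$ and bounded variance. A run of length $T$ therefore uses $T+o(T)$ evaluations almost surely. In both versions, computing $u_t(x)$ takes $O(t)$ evaluations of $\mathcal K$.

One might expect the cost of competing with all measurable regions to grow quickly with $d$. For two regions it need not, if extra target evaluations are allowed. The next result uses neither (A1) nor (A2).

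**Theorem 2.** *Suppose that $q_1,q_2$ and $c$ are even functions of $y-x$. Let $\bar q=(q_1+q_2)/2$, and assume $M=\int c(z)\bar q(z)\,dz\in(0,\infty)$. For each $\varepsilon\in(0,1/2)$, there is a random set $\mathcal Z\subset\mathbb R^d$, drawn without reference to $\pi$, with*
$$|\mathcal Z|\le\exp\{C\varepsilon^{-2}\log(1/\varepsilon)\}$$
*for a universal constant $C$, and with the following property. For every target $\pi$, there is a random region $\hat A$ such that*
$$\mathbb E\,F(\hat A)\ge F^*-\varepsilon M,$$
*and membership of $x$ in $\hat A$ is computed from the ratios $\pi(x+z)/\pi(x)$, $z\in\mathcal Z$.*

The randomness is drawn once, so the resulting regional sampler is an ordinary Markov chain.

*Proof.* Let $Z$ have density $c\bar q/M$. With $y=x+z$, put
$$\hat h(x,z)=\frac{w_{11}-w_{22}+w_{12}-w_{21}}{\pi(x)\bar q(z)},\qquad \hat J(x,z)=\frac{J}{\pi(x)\bar q(z)} .$$
Then $|\hat h|\le4$ and $0\le\hat J\le2$, and both vanish if $y\notin\mathcal S$. By (2), $F/M$ is $6$-Lipschitz in $L^1(\pi)$.

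Fix $\delta\in(0,1/2)$. Let $\psi(0)=0$, and let $\psi'(s)$ be $s/\delta$ truncated to $[-1,1]$. Replacing the absolute value in (2) by $\psi$ increases $F/M$ by at most $\delta/2$. The resulting functional is concave on $L^2(\pi)$, with a $(4/\delta)$-Lipschitz gradient. Projected gradient ascent from $u_0=1/2$ reads
$$u_k(x)=\Big[u_{k-1}(x)+\frac\delta4\,\mathbb E\big\{\hat h(x,Z)-\hat J(x,Z)\,\psi'\big(u_{k-1}(x)-u_{k-1}(x+Z)\big)\big\}\Big]. \tag{6}$$

For a concave functional with $\Lambda$-Lipschitz gradient, $n$ projected steps of size $1/\Lambda$ leave a deficit of at most $\Lambda\|u_0-w\|_2^2/(2n)$ relative to a maximizer $w$ (Beck and Teboulle [2009], Theorem 3.1, whose proof holds in Hilbert spaces). With $n=\lceil\delta^{-2}\rceil$, this gives $F(u_n)\ge F^*-\delta M$.

Now replace the expectation at step $k$ by an average over independent draws $Z_{k1},\ldots,Z_{km}$, shared by all $x$. Call the result $\hat u_k$. Set
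$$N_n=\{x\},\qquad N_{k-1}=N_k+\{0,Z_{k1},\ldots,Z_{km}\}.$$
Computing $\hat u_n(x)$ requires $\pi$ only on $N_0=x+\mathcal Z$, where $|\mathcal Z|\le(m+1)^n$.

The map $(a,b)\mapsto a-(\delta/4)\hat J\psi'(a-b)$ has nonnegative partial derivatives that sum to one, so it is $1$-Lipschitz for the maximum norm. Hence $\max_{N_k\cap\mathcal S}|\hat u_k-u_k|$ grows at step $k$ by at most $\delta/4$ times the largest sampling error on $N_k\cap\mathcal S$, computed with the exact $u_{k-1}$.

The summands in (6) are bounded by $6$, and $N_k$ is independent of the draws of step $k$. Hoeffding's maximal inequality gives
$$\mathbb E|\hat u_n(x)-u_n(x)|\le Cn\delta\sqrt{n\log(m+1)/m},$$
which is $O(\delta)$ for $m=\lceil\delta^{-7}\rceil$. Finally, let $\hat A=\{\hat u_n>s\}$ with $s$ uniform on $(0,1)$. Apply (2), and take $\delta$ to be a small multiple of $\varepsilon$. ∎

## 5. CONVERGENCE TO THE GLOBAL OPTIMUM

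We return to the on-line algorithm. Let $\Phi=F$ in the AQV version, where we assume that $c$ is bounded and scale it so that $c\le1$. Let $\Phi=-\sigma^2$ in the variance version. Write $\Phi^*$ for the supremum of $\Phi$ over all measurable $w:\mathcal S\to\mathcal C$.

Below, $C$ denotes a constant bounded by a universal polynomial in $K$, $1/\rho$ and $\tau$. It has no other dependence on $\pi$ or $d$.

**Theorem 3.** *Consider the threshold family with two symmetric proposals, or the mixture family with any $K$ proposals. Assume (A1) and (A2). For every measurable $w:\mathcal S\to\mathcal C$ and every $v\in\mathcal H$,*
$$\Phi(w)-\mathbb E\,\Phi(u_T)\le C\big\{\|v-w\|_{L^1(\pi)}+(1+\|v\|^2)\,r_T\big\}, \tag{7}$$
*where $r_T=T^{-1/2}\log(2T)$ in the AQV version and $r_T=T^{-1/4}$ in the variance version.*

*If $\mathcal H$ is dense in $L^1(\pi)$, then $\Phi(u_T)\to\Phi^*$ almost surely, and the following hold.*

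*(a) In the AQV version, $T^{-1}\sum_{t\le T}c(X_t,X_{t+1})\to\Phi^*$ almost surely. For the threshold family, $\Phi^*=F^*$. If, in that case, the ideal region $A^*$ is unique up to null sets, then $u_T\to\mathbb 1_{A^*}$ in $L^1(\pi)$ almost surely.*

*(b) In the variance version,*
$$\frac1{\sqrt T}\sum_{t\le T}\{f(X_t)-\pi(f)\}\ \Longrightarrow\ \mathcal N\Big(0,\ \inf_w\sigma^2(w)\Big).$$

The density condition holds for every $\pi$ when $\mathcal K$ is a Gaussian kernel (Steinwart and Christmann [2008], Theorem 4.63).

We first record an averaging lemma. Let $\mathcal F_t$ be the history just before Step 2 at time $t$. Assumption (A2) gives
$$\|P_u^n\varphi-\pi(\varphi)\|_\infty\le2^{1-\lfloor n/\tau\rfloor}\|\varphi\|_\infty .$$
Combining this with (G2) and the identity $R_u-R_w=R_u(P_u-P_w)R_w$, we obtain
$$\|R_u\varphi\|_\infty\le C\|\varphi\|_\infty,\qquad \|(R_u-R_w)\varphi\|_\infty\le C\|u-w\|_\infty\|\varphi\|_\infty . \tag{8}$$

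**Lemma 2.** *Let $\varphi_t$ be $\mathcal F_t$-measurable random functions bounded by $B$. Let $a_t\in(0,1]$ be deterministic and nonincreasing. Then*
$$\sum_{t\le T}a_t\{\varphi_t(X_t)-\pi(\varphi_t)\}=\mathcal M_T+\mathcal R_T,$$
*where $\mathcal M$ is a martingale with increments bounded by $CBa_t$, and*
$$|\mathcal R_T|\le CB+C\sum_{2\le t\le T}a_t\big(\|\varphi_t-\varphi_{t-1}\|_\infty+B/t\big).$$

*Proof.* Put $g_t=R_{u_t}\varphi_t$. Then
$$\varphi_t(X_t)-\pi(\varphi_t)=\{g_t(X_{t+1})-P_{u_t}g_t(X_t)\}+\{g_t(X_t)-g_t(X_{t+1})\}.$$
The first bracket is a martingale increment. Sum the second by parts, using (8) and $\|u_t-u_{t-1}\|_\infty\le2\eta_t/\Gamma_t\le2/t$. ∎

*Proof of Theorem 3.* We abbreviate $G_{xy}(v(x),v(y))$ to $G_{xy}(v)$. Let $c^u=c$ in the AQV version and $c^u(x,y)=(g_u(x)-g_u(y))^2$ in the variance version. By (8), $c^u$ is bounded by $C$ and is $C$-Lipschitz in $u$ for the uniform norm. For $\mathcal C$-valued $u$ and $w$,
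$$\Phi(w)-\Phi(u)\le\iint\pi(x)\,c^u(x,y)\{G_{xy}(w)-G_{xy}(u)\}\,dx\,dy . \tag{9}$$
This is an equality for the AQV. For the variance, it follows by using $g_u$ as a test function in formula (4) for $\sigma^2(w)$.

*The mean update.* Let $B_t=1$ in the AQV version and $B_t=t^{1/8}$ in the variance version. By (G2) and (5), $\|\xi_t\|\le CB_t$.

Let $c_t(x,y)$ be the conditional mean of $\hat c_t$ given $\mathcal F_t$, $X_t=x$ and $Y=y$. In the variance version it is the square of
$$\sum_{j<n_t}\{P_{[v_t]}^jf(x)-P_{[v_t]}^jf(y)\}.$$
Thus, in both versions,
$$c_t\ge0,\qquad \|c_t-c^{[v_t]}\|_\infty\le e_t:=C2^{-n_t/\tau},\qquad \sum_t\eta_te_t\le C .$$

Fix $v$ and $w$, and define
$$\varphi_t(x)=\int_{\mathcal S}c^{[v_t]}(x,y)\{G_{xy}(v)-G_{xy}([v_t])\}\,dy .$$
The factor $1/q$ in $\xi_t$ cancels the proposal density. The reproducing property, the supergradient inequality and (G1) therefore give
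$$\begin{aligned}
\mathbb E\big(\langle\xi_t,v-v_t\rangle\mid\mathcal F_t\big)
&\ge\int_{\mathcal S}c_t(X_t,y)\{G_{X_ty}(v)-G_{X_ty}([v_t])\}\,dy\\
&\ge\varphi_t(X_t)-C(1+\|v\|)e_t .
\end{aligned} \tag{10}$$

By (G2) and the properties of $c^u$,
$$\|\varphi_t\|_\infty\le C(1+\|v\|),\qquad \|\varphi_{t+1}-\varphi_t\|_\infty\le C(1+\|v\|)\eta_tB_t .$$
By (9) and (G2), including the symmetry of $L$,
$$\pi(\varphi_t)\ge\Phi(w)-\Phi([v_t])-C\|v-w\|_{L^1(\pi)} . \tag{11}$$

*Summation.* The update satisfies
$$\|v_{t+1}-v\|^2=\|v_t-v\|^2-2\eta_t\langle\xi_t,v-v_t\rangle+\eta_t^2\|\xi_t\|^2 . \tag{12}$$
Let $\mathcal M'$ be the martingale obtained by centring the terms $\eta_t\langle\xi_t,v-v_t\rangle$. Sum (12), apply (10), then apply Lemma 2 with $a_t=\eta_t$, and then (11). Since $\Phi$ is concave and $u_T$ is the weighted average of the $[v_t]$,
$$\Gamma_T\{\Phi(w)-\Phi(u_T)\}\le C\Gamma_T\|v-w\|_{L^1(\pi)}+C(1+\|v\|^2)\sum_{t\le T}\eta_t^2B_t^2-\mathcal M_T-\mathcal M'_T . \tag{13}$$
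Taking expectations and using $\Gamma_T\ge\sqrt T$ proves (7).

*Almost sure convergence.* Equations (10) and (12) give $\mathbb E\|v_t-v\|^2=O(\sqrt t)$. The increments of both martingales therefore have second moments $O(t^{-1/4})$. These are summable after division by $\Gamma_t^2$, so the martingale strong law gives $(\mathcal M_T+\mathcal M_T')/\Gamma_T\to0$ almost surely.

Apply (13) along a sequence of pairs $(w,v)$ with $\Phi(w)\to\Phi^*$ and $\|v-w\|_{L^1(\pi)}\to0$. This shows that $\Phi(u_T)\to\Phi^*$ almost surely.

*Part (a).* Apply Lemma 2 with $a_t=1$ to the functions $x\mapsto\int c(x,y)P_{u_t}(x,dy)$. Their increments are $O(1/t)$ and their means are $F(u_t)$. Together with the martingale strong law, this gives the first claim. Theorem 1 gives $\Phi^*=F^*$ for the threshold family.

Suppose that $A^*$ is unique. Since $F$ is concave and continuous on $L^2(\pi)$, every weak limit point of $(u_T)$ is a maximizer. By (2), it equals $\mathbb 1_{A^*}$. On $[0,1]$-valued functions, $\|u-\mathbb 1_{A^*}\|_{L^1(\pi)}$ is affine in $u$, so weak convergence implies convergence in $L^1(\pi)$.

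*Part (b).* By Lemma 2 with $\varphi_t=f$, the centred sum is a martingale with bounded increments, plus a term $O(\log T)$. The conditional variances are $h_t(X_t)$, where
$$h_t=P_{u_t}g_{u_t}^2-(P_{u_t}g_{u_t})^2 .$$
These functions are bounded, their increments are $O(1/t)$, and $\pi(h_t)=\sigma^2(u_t)$. A second use of Lemma 2 gives $T^{-1}\sum_{t\le T}h_t(X_t)\to\inf_w\sigma^2(w)$ almost surely. The martingale central limit theorem completes the proof. ∎

## 6. EXAMPLES

### 6.1. Symmetric targets

Suppose that $\pi(x)=\pi(-x)$, and that $q_1,q_2,c$ are even functions of $y-x$. If $A$ is a half-space whose boundary passes through the origin, then $F(A)=F(A^c)$. Inequality (3) gives
$$F(A)\le\tfrac12\{F(\mathcal S)+F(\emptyset)\}.$$
For a symmetric bimodal target, cutting midway between the modes therefore never gives a larger AQV than using the better of the two proposals everywhere.

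### 6.2. A target on which OPRA does not stabilize

In the plane, OPRA with two regions draws a line orthogonal to the segment joining the regional sample means. The line passes through the point of that segment that is equally Mahalanobis-distant from the two means. The distances use the regional sample covariances plus $\epsilon I$, with $\epsilon>0$, as in Haario et al. [2001]. Updates are suspended while the means are closer than $\delta$.

We assume that $0<\delta\le0.4$, that the initial line meets the interior of $\mathcal S$, and that each region starts with at least one sample point.

**Theorem 4.** *For every $\epsilon>0$, there are positive polynomial densities on the closed unit disc, arbitrarily close to uniform, for which the oriented frontier of OPRA almost surely does not converge.*

*Proof.* We write $\varpi$ for the area of the disc. Call a line an *equilibrium* if the rule returns it when given the exact means and covariances of its two sides. We first construct a target with no equilibrium.

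*The equilibrium equations.* Suppose that $\pi$ has mean zero. Consider the line $x\cdot n=b$, where $n=(\cos\theta,\sin\theta)$ and $|b|<1$, and put $n^\perp=(-\sin\theta,\cos\theta)$. Let $m_\pm$ and $\Sigma_\pm$ be the moments of the two sides. Define
$$U(\theta,b)=\int_{x\cdot n>b}(x\cdot n^\perp)\,\pi(x)\,dx,\qquad Z_\pm^2=(m_\pm\cdot n-b)^2\;n^T(\Sigma_\pm+\epsilon I)^{-1}n,$$
and $V=\log(1+Z_+^{-2})-\log(1+Z_-^{-2})$.

The segment joining the means is parallel to $n$ exactly when $U=0$. It then meets the line at $bn$, so an equilibrium must satisfy $U=V=0$.

For $b>0$, we have $Z_+\le(1-b)/\sqrt\epsilon$ and $Z_-\ge b/\sqrt{1+\epsilon}$. Every equilibrium therefore satisfies $|b|\le b_1$, for some $b_1<1$ depending only on $\epsilon$.

*The uniform density.* Put $M_k(b)=\int_{x\cdot n>b}(x\cdot n-b)^k\pi(x)\,dx$. For the uniform density, $\Sigma_+$ is diagonal in the basis $(n,n^\perp)$, and
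$$1+Z_+^{-2}=R(b):=\frac{M_0M_2}{M_1^2}+\epsilon\,\frac{M_0^2}{M_1^2}. \tag{14}$$
Let $\mu=4/(3\varpi)$. At $b=0$, we have $(M_0,M_1,M_2)=(1/2,\mu/2,1/8)$ and $M_0'=-3\mu/2$. Also $M_1'=-M_0$ and $M_2'=-2M_1$. Hence, for all $\epsilon\ge0$,
$$\Lambda:=(\log R)'(0)=\frac2\mu-3\mu-\mu\,\frac{8+12\epsilon}{1+4\epsilon}\ \ge\ \frac2\mu-11\mu>0,$$
because $9\varpi^2>88$.

We claim that $R$ is strictly increasing. The marginal density of $x\cdot n$ is log-concave, so its mean excess $M_1/M_0$ is nonincreasing. This handles the second term of (14).

The first term is the second moment of the excess over $b$, rescaled to have mean one. That variable has density $p_b=\sqrt{\max\{Q_b,0\}}$ on $[0,\infty)$, where $Q_b$ is a quadratic whose roots have ratio $-(1+b)/(1-b)$. If $b$ and $b'$ give the same second moment, then
$$\int_0^\infty(p_b-p_{b'})(Q_b-Q_{b'})=0 .$$
The integrand is nonnegative, so $p_b=p_{b'}$ and $b=b'$. The first term is thus continuous and injective, with positive derivative at zero. This proves the claim.

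For the uniform density, $V=\log R(b)-\log R(-b)$ therefore vanishes only at $b=0$.

*The perturbation.* In polar coordinates $(r,\phi)$, let
$$\pi_\kappa=\frac1\varpi\Big\{1+\kappa\,p(r,\phi)-\frac{105}4\,\kappa^2r^6\sin6\phi\Big\},$$
where $p$ is a linear combination of $r^j\cos3\phi$ and $r^j\sin3\phi$ for $j=3,5$. For small $\kappa>0$, this is a positive polynomial density with mean zero. The functions
$$\alpha(\phi)=\int_0^1p(r,\phi)\,r\,dr,\qquad \beta(\phi)=\int_0^1p(r,\phi)\,r^3\,dr$$
can be prescribed independently in the span of $\cos3\phi$ and $\sin3\phi$, since $1/45\ne1/49$.

The off-diagonal covariances are $O(\kappa)$, so (14) remains valid up to $O(\kappa^2)$. The integrals $\int_{-\varpi/2}^{\varpi/2}\cos^k\!\phi\,\cos3\phi\,d\phi$ equal $-2/3$, $0$ and $4/15$ for $k=0,1,2$. At $b=0$, the first-order changes in $(M_0,M_1,M_2)$ are therefore
$$\frac\kappa\varpi\Big(-\frac23\alpha(\theta),\ 0,\ \frac4{15}\beta(\theta)\Big),$$
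with opposite signs on the other side of the line. It follows that
$$V=2\Lambda b+2\kappa\{A_2\beta(\theta)-A_1\alpha(\theta)\}+O(b^2+\kappa^2)$$
for constants $A_1,A_2>0$ that depend only on $\epsilon$.

Choose $\alpha(\theta)=\sin3\theta$, and choose $\beta$ so that $A_2\beta-A_1\alpha=-\Lambda\cos3\theta$. By compactness and the implicit function theorem, for small $\kappa$ every solution of $V=0$ with $|b|\le b_1$ satisfies
$$b=\kappa\cos3\theta+O(\kappa^2),$$
uniformly in $\theta$.

We now evaluate $U$ along this curve.

- The uniform part of $\pi_\kappa$ contributes nothing.
- The term in $p$ contributes zero at $b=0$. Its derivative in $b$ there is $-(2\kappa/\varpi)\,\alpha(\theta+\varpi/2)=(2\kappa/\varpi)\cos3\theta$.
- The last term contributes $-(\kappa^2/\varpi)\cos6\theta$ at $b=0$, since $\int_0^1r^8dr=1/9$ and $\int_{-\varpi/2}^{\varpi/2}\sin\phi\,\sin6\phi\,d\phi=12/35$.

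Hence
$$U=\frac{\kappa^2}\varpi\big(2\cos^23\theta-\cos6\theta\big)+O(\kappa^3)=\frac{\kappa^2}\varpi+O(\kappa^3)>0 .$$
For small $\kappa$, there is no equilibrium.

*The sampler.* Work on the event that the frontier converges to a line $(n,b)$. We first show that the empirical distribution of the chain then converges to $\pi$.

Let $\gamma_t$ collect the frontier, the covariances and the mixture weights. It ranges over a compact set, and its increments tend to zero. Indeed, the covariances are functions of running averages of bounded quantities. The weights are ratios of running averages of squared jumps. Any such average that is updated infinitely often has a positive lower limit, because the conditional mean squared jump is bounded below.

The martingale strong law now gives, almost surely on this event,
$$\frac1T\sum_{t\le T}\psi(\gamma_t)\{P_{\gamma_t}g(X_t)-g(X_t)\}\to0 \tag{15}$$
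for all continuous $\psi$ and $g$.

Let $\nu$ be a limit point of the empirical laws of $(\gamma_t,X_t)$. There are constants $a,a'>0$ such that $P_\gamma g\le(1-a)g+a'\pi(g)$ for all $g\ge0$. Taking $\psi=1$ in (15) shows that the $x$-marginal of $\nu$ is at most $(a'/a)\pi$, so it gives no mass to the limiting line.

Thus $(\gamma,x)\mapsto P_\gamma g(x)$ is continuous $\nu$-almost everywhere, and we may pass to the limit in (15). The conditional law of $x$ given $\gamma$ is then $P_\gamma$-invariant, so it equals $\pi$. This proves the convergence of the empirical distribution.

If $|b|<1$, the regional sample moments converge to the exact ones. The limiting means are at distance at least $\mu-O(\kappa)>0.4$, so updates are eventually never suspended. The limiting line is then an equilibrium, which is impossible.

If $|b|=1$, one regional mean tends to zero. Every frontier used by the algorithm meets the open disc, so there must be infinitely many updates. At each update, the line passes through a convex combination of the two means. Its coefficients are bounded away from $0$ and $1$, because the regularized covariances are bounded above and below. This forces $|b|<1$, again a contradiction. ∎

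## 7. DISCUSSION

For symmetric proposals, the Hastings correction penalizes a frontier in the same way that a cut is penalized in a graph. This gives the existence of AQV-ideal partitions and makes the two-region problem concave. With more proposals, mixture weights restore concavity. Under (A1) and (A2), the sampler can then reach the global optimum from its own output. The Mahalanobis rule, in contrast, need not reach any limit.

The results have several limitations. The list of proposals is fixed in advance. The gain in AQV over their uniform mixture is at most a factor $K$, since each mixture proposal is bounded by $K$ times the uniform one. The on-line algorithm is economical in target evaluations, but its arithmetic cost grows with the run, and the bound of Theorem 2 is too large for practical use. We have not tested either method numerically. Finally, the spectral gap of $P_u$ is also concave in $u$, being an infimum of concave Dirichlet forms, but we have not given an on-line method that maximizes it.
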